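# Joint Photon Measurements: Minimax Limits for Recovering Volumes and Edges in Photon-Limited Emission Imaging

Claude

*Autonomous unpublished manuscript*

**Abstract**

Statistical theories of photon-limited imaging take the detector as given. This paper determines the minimax error for reconstructing an emitting volume when the detector may be any measurement allowed by quantum mechanics. The model is a weak, incoherent source of scalar light with wavenumber $k$, contained in the unit ball and observed passively from all directions, without scattering. Suppose that the intensity is $\beta$-Hölder and that the exposure $n$ is at most a fixed power of $k$. The smallest worst-case mean squared error is then of order $n^{-\beta/(\beta+2)}+k^{-2\beta}$. For instruments that measure photons one at a time, even with feedback, it contains exactly one more term, $(nk)^{-\beta/(\beta+3)}$. Measuring photons jointly therefore reduces the required exposure by a factor comparable to the number of depths of field in the specimen, which is of order $k$ at the diffraction limit. The one-photon obstruction follows from the Stein–Tomas restriction theorem, and both rates are attained by explicit measurements. The rates for $\beta=1$ persist for Lipschitz regions separated by a surface of bounded curvature, provided that $k\ge n^{1/6+\varepsilon}$. All these rates are sharp up to constant factors.

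**Keywords:** emission imaging, minimax estimation, quantum measurement, depth of field, edges

## 1 Photon-Limited Emission Imaging

In fluorescence microscopy and nuclear medicine, photons are paid for in bleaching or radiation dose. Image quality depends on how much is learned from each of them. Willett and Nowak [1] introduced platelets to make efficient use of photon counts from images with edges. They ended with a proposal about hardware: an ideal system should record every photon's location as precisely as it can, and leave the balance between resolution and noise to the algorithm.

This paper asks what the ideal system is, and what balance it achieves. For a thick specimen, diffraction enters well before the resolution reaches one wavelength. A beam of width $h$ stays narrow only over a distance of order $kh^2$, its depth of field. An instrument that resolves fine detail at one depth collects mostly blurred light from the other depths.

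We show that, in the model of Section 2, no method of measuring photons individually escapes this loss. We also show that the information is still present in the light, and that a joint measurement of many photons recovers it.

### 1.1 Statistical Limits for a Fixed Detector

Minimax rates for emission tomography go back to Johnstone and Silverman [2]. Wavelet methods for Poisson inverse problems are analyzed in [3], and the recovery of edges is studied in [4, 5].

For a $\beta$-smooth function of three variables, observed through an operator that smooths by $s$ derivatives, the familiar rate is $n^{-2\beta/(2\beta+2s+3)}$. Ideal line integrals have $s=1/2$, which gives $n^{-\beta/(\beta+2)}$. In these results the operator is part of the problem statement, so they do not say whether another instrument could do better.

### 1.2 Quantum Measurement Methods

Helstrom's theory [6] bounds the accuracy of all measurements at once. Tsang, Nair and Lu [7] used it to show that sorting light into spatial modes can greatly outperform a camera in resolving two points. Later work treats moments of subdiffraction objects [8] and local efficiency bounds for functionals of extended objects [9]; see [10] for a survey. For a single position parameter of a collection of emitters, one-photon interferometry is optimal [11]. Quantum processing of stored photons has been proposed for imaging faint sources near bright ones [12]. Our concern is the global risk for an entire volume, whose many parameters compete for the same photons.

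Joint measurements are known to help in learning an unstructured $d$-dimensional state. Their sample complexity is of order $d^2$ [13, 14], against $d^3$ for individual measurements, even adaptive ones [15]. Intermediate block sizes are treated in [16]. Those lower bounds do not apply directly here, because the states of incoherent emitters form a small, structured family.

Several of our tools are borrowed. Bounding the trace of the Fisher information of individual measurements is an idea of Gill and Massar [17]. Our joint measurement is a many-observable form of the Arthurs–Kelly pointer scheme [18], and weak collective couplings are also used in shadow tomography [19]. In finite dimension, [20] gives another way to estimate all observables simultaneously. Dividing the pupil before detection underlies light-field microscopy [21], and has been proposed for planar objects under the name Fourier-domain division.

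### 1.3 Contribution

We prove matching upper and lower bounds on the minimax risk, both over all joint measurements and over all adaptive one-photon measurements. In the weak-source, scalar, free-space model, joint measurements achieve the rate of ideal line-integral tomography until the resolution reaches the wavelength $1/k$. One-photon measurements achieve it only down to resolution $1/\sqrt k$. Below that scale they need polynomially more light, and so do measurements on blocks of boundedly many photons. To our knowledge, neither the rates nor this separation were previously known.

Section 2 defines the model. Section 3 bounds the information in one photon. Section 4 constructs two measurements, and Section 5 derives the minimax rates, first for smooth volumes and then for volumes with edges. Section 6 discusses limitations. Proofs are in the appendices.

## 2 Photon States and Receivers

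We first describe the light and the ways in which it may be measured. Write $\Omega_r$ for the ball of radius $r$ about the origin of $\mathbb R^3$, put $\Omega=\Omega_1$, and let $\hat u(\xi)=\int u(x)e^{-i\xi\cdot x}dx$. The symbols $\lesssim$ and $\asymp$ hide constants that may depend on the image class and on the fixed exponents $A$ and $\varepsilon$ below. They never depend on $n$, $k$, the bandwidth $B$ or the block size $t$.

### 2.1 The Observation Model

An *intensity* is a measurable function $f:\mathbb R^3\to[0,1]$ that vanishes outside $\Omega$. Let $k\ge1$, let $\sigma$ be the uniform probability measure on the unit sphere, and put $\mathcal H=L^2(\sigma)$. A photon emitted at $x$ has the far-field state

$$\psi_x(\omega)=e^{-ik\omega\cdot x}.$$

For an integrable function $u$, define

$$\Gamma_u=\int u(x)\,|\psi_x\rangle\langle\psi_x|\,dx .$$

This operator has kernel $\hat u(k(\omega-\omega'))$, and its trace norm satisfies $\|\Gamma_u\|_{\rm tr}\le\|u\|_1$.

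At exposure $n$, the number $N$ of photons is Poisson with mean $n\int f$. Given $N$, their state is $\rho^{\otimes N}$, where $\rho=\Gamma_f/\int f$. This is the usual model for weak incoherent light, in which different photons occupy different time bins [7, 22].

### 2.2 Receivers

A *measurement* is a positive operator-valued measure $E$ whose total mass is the identity. In the state $\rho$, its outcome has law $\operatorname{Tr}\rho E(\cdot)$.

- A *joint receiver* observes $N$ and applies any measurement on $\mathcal H^{\otimes N}$.
- A *$t$-photon receiver* observes $N$ and measures the photons in successive blocks of at most $t$. The size and measurement of a block may depend on all earlier outcomes, but only classical information passes between blocks.

Cameras, focal stacks, light-field systems, interferometers and mode sorters followed by photon counting are all one-photon receivers in this model, with or without feedback.

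For a class $\mathcal F$ of intensities, set

$$R_t(\mathcal F)=\inf\ \sup_{f\in\mathcal F}\ \mathbb E\|\tilde f-f\|_2^2 ,$$

where the infimum is over $t$-photon receivers and estimators $\tilde f$. The same quantity for joint receivers is denoted $R_\infty(\mathcal F)$.

### 2.3 Two Basic Facts

If $\omega,\omega'$ are independent and uniform, then $\xi=k(\omega-\omega')$ is isotropic and $|\xi|^2$ is uniform on $[0,4k^2]$. Hence

$$\iint F(k(\omega-\omega'))\,d\sigma\,d\sigma=\frac1{8\pi k^2}\int_{|\xi|\le2k}\frac{F(\xi)}{|\xi|}\,d\xi. \tag{1}$$

For a real Schwartz function $u$ with spectrum in $\{|\xi|\le2k\}$, let $u^\sharp$ have Fourier transform $\pi^{-2}k^2|\xi|\hat u(\xi)$. By (1) and Plancherel's theorem,

$$\operatorname{Tr}\Gamma_f\Gamma_{u^\sharp}=\int fu . \tag{2}$$

Thus each such functional of the image is the mean of an observable. The difficulty is that these observables do not commute.

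Fix a Schwartz function $w\ge0$ with $w\ge1$ on $\Omega$ and with $\hat w$ supported in $\{|\xi|<1/2\}$. The second fact is a form of the Agmon–Hörmander estimate [23]:

$$0\le u\le \mathbf 1_{\Omega_r}\quad\Longrightarrow\quad\|\Gamma_u\|_{\rm op}\lesssim r/k^2 . \tag{3}$$

Indeed, $\Gamma_u\le\Gamma_{w(\cdot/r)}$. The kernel of the latter is $O(r^3)$ and vanishes unless $|\omega-\omega'|\le1/(rk)$, so Schur's test gives (3).

## 3 The Information in One Photon

The lower bounds rest on the fact that $x\mapsto\psi_x$ solves the Helmholtz equation. The following lemma, proved in Appendix A, draws two consequences from it.

**Lemma 1** *(a) If $u$ is real, bounded and supported in $\Omega_{1/4}$, and $X$ is a bounded Hermitian operator, then*

$$(\operatorname{Tr}\Gamma_uX)^2\lesssim\int\frac{|\hat u(\xi)|^2}{|\xi|}\,d\xi\ \int_{\Omega_{1/2}}\|X\psi_x\|^2dx .$$

*(b) If $E\ge0$ is a bounded operator and $G(x)=\langle\psi_x,E\psi_x\rangle$, then*

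$$\int_{\Omega_{1/4}}G^2\lesssim k\Big(\int_{\Omega_{1/2}}G\Big)^2 .$$

The first integral in (a) is a constant times the squared norm of the X-ray transform of $u$. Against a bright background, then, no observable is more sensitive than ideal line integrals.

In (b), $G(x)$ is the probability that a photon from $x$ produces a given outcome. The inequality says that this sensitivity is always spread over a volume of order at least $1/k$, although the smallest resolvable cell has volume $1/k^3$.

## 4 Two Receivers for Band-Limited Imaging

This section constructs receivers that estimate all spatial frequencies up to a bandwidth $B$, where $1\le B\le k$.

It is convenient to estimate $g=wf$, regarded as a function on the torus $\mathbb T=[-\pi,\pi]^3$. Let $\mathcal P_B$ be the space of real trigonometric polynomials with frequencies $j\in\mathbb Z^3$, $|j|\le B$. For $p\in\mathcal P_B$, the function $u=wp$ on $\mathbb R^3$ has spectrum in $\{|\xi|\le B+1/2\}$, and $\int_{\mathbb T}gp=\int fu$.

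Each receiver gives an estimate of this number that is linear in $p$. We write that estimate as $\int_{\mathbb T}\tilde gp$, which defines $\tilde g\in\mathcal P_B$.

### 4.1 The Beam Receiver

The first receiver assigns to each photon a direction $\theta$ and a focal point $y$. Put

$$b=\max(C_1B,\sqrt k),\qquad \Delta=b^2/k,$$

where $C_1$ is a large absolute constant. Let $a_\theta$ be the indicator of the cap $\{|\omega-\theta|\le b/k\}$, normalized in $\mathcal H$. The outcome $(\theta,y)$ has operator density

$$\frac{c_1k^2}{1+|y|^2}\,|a_\theta\psi_y\rangle\langle a_\theta\psi_y|\ dy\,d\sigma(\theta). \tag{4}$$

Apply (3) on dyadic shells and use $\int a_\theta(\omega)^2d\sigma(\theta)=1$. This shows that (4) integrates to at most the identity when $c_1$ is small. The remainder is an outcome for which the photon is discarded.

The cap overlap $\int a_\theta(\omega)a_\theta(\omega')d\sigma(\theta)$ depends only on $k|\omega-\omega'|$; call it $\tau(k|\omega-\omega'|)$. Fix an even smooth function $\zeta$ that equals one on $[-1,1]$ and vanishes outside $[-2,2]$. Define

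$$\hat q_\theta(\xi)=\widehat{u^\sharp}(\xi)\,\frac{\zeta(\theta\cdot\xi/\Delta)}{\tau(|\xi|)} .$$

The estimate of $\int fu$ is

$$\frac1{c_1nk^2}\sum_{\text{recorded }(\theta,y)}(1+|y|^2)\,q_\theta(y). \tag{5}$$

This is filtered backprojection, with each photon spread along its direction over one depth of field, $1/\Delta$.

### 4.2 The Pointer Receiver

The second receiver couples all photons weakly to one auxiliary system, and measures only that system. Let $X_1,\dots,X_D$ be Hermitian trace-class operators, and write $X_a=\sum_ja_jX_j$ for $a\in\mathbb R^D$.

1. Prepare a pointer in $L^2(\mathbb R^D,dq)$ whose wave function is the square root of the $\mathcal N(0,I/n)$ density.
2. Apply the unitary that acts on the photons as $(e^{-iX_q})^{\otimes N}$ when the pointer coordinate is $q$.
3. Measure the commuting pointer observables $i\,\partial/\partial q_j$, obtaining $Y\in\mathbb R^D$.

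**Lemma 2** *Suppose that $\|\Gamma_f\|_{\rm op}\le\gamma$, that $\|X_a\|_{\rm HS}\le\Lambda|a|$ for all $a$, and that $\|\sum_jX_j^2\|_{\rm op}\le W$. Then, for every $a\in\mathbb R^D$,*

$$\mathbb E\Big(\frac{a\cdot Y}n-\operatorname{Tr}\Gamma_fX_a\Big)^2\le\frac{2|a|^2}n\Big(\frac14+\gamma\Lambda^2+\gamma^2\Lambda^4\Big)+2\Big(\frac{\gamma W\|X_a\|_{\rm tr}}n\Big)^2 .$$

The lemma requires no commutativity, and the dimension of $\mathcal H$ does not appear in it.

For imaging, take an orthonormal basis $(p_j)$ of $\mathcal P_B$ and set

$$X_j=B^{-1/2}\,\Gamma_{(wp_j)^\sharp}. \tag{6}$$

In view of (2), the estimate for $p=\sum a_jp_j$ is $\sqrt B\,a\cdot Y/n$.

### 4.3 Accuracy of the Receivers

Lemma 2 and the next theorem are proved in Appendix B. Norms of $p$ are taken on $\mathbb T$.

**Theorem 1** *Let $1\le B\le k$ and $n>0$. For every intensity $f$ and every $p\in\mathcal P_B$, the beam receiver satisfies*

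$$\mathbb E\Big(\int_{\mathbb T}(\tilde g-g)p\Big)^2\lesssim\Big(1+\frac{B^2}k\Big)\frac Bn\,\|p\|_2^2, \tag{7}$$

*and the pointer receiver satisfies*

$$\mathbb E\Big(\int_{\mathbb T}(\tilde g-g)p\Big)^2\lesssim\frac Bn\,\|p\|_2^2+\Big(\frac{B^4}n\Big)^2\|p\|_1^2 . \tag{8}$$

For a local average at resolution $1/B$ we have $\|p\|_2^2\asymp B^3$ and $\|p\|_1\asymp1$. Whenever $B^4\le n$, the bound (8) is therefore of order $B^4/n$, and the factor $1+B^2/k$ in (7) has disappeared. Neither receiver needs a preliminary estimate of $f$.

## 5 Photon-Limited Volume Reconstruction

We now show that each receiver is optimal, up to constants, within its class.

### 5.1 Smooth Volumes

For $\beta>0$ put $r=\lceil\beta\rceil-1$. Let $\mathcal F_\beta$ consist of the intensities whose derivatives on $\mathbb R^3$ up to order $r$ are bounded by one, and whose derivatives of order $r$ are $(\beta-r)$-Hölder with constant one. Appendix C proves the main result.

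**Theorem 2** *Fix $\beta>0$ and $A>0$. For all $k\ge1$ and $1\le n\le k^A$,*

$$R_\infty(\mathcal F_\beta)\asymp n^{-\frac\beta{\beta+2}}+k^{-2\beta},$$

$$R_1(\mathcal F_\beta)\asymp n^{-\frac\beta{\beta+2}}+(nk)^{-\frac\beta{\beta+3}}+k^{-2\beta}.$$

*Moreover, for every integer $t\ge1$,*

$$R_t(\mathcal F_\beta)\gtrsim(ntk)^{-\frac\beta{\beta+3}}. \tag{9}$$

*The restriction $n\le k^A$ is needed only for the lower bound $k^{-2\beta}$.*

The theorem can be read as a photon budget. Suppose that the goal is resolution $1/B$, meaning risk $B^{-2\beta}$, where $B$ lies between a large constant and a small multiple of $k$. The necessary and sufficient exposure has the following order.

| Receiver | Exposure |
|---|---|
| Joint | $B^{2\beta+4}$ |
| One photon at a time | $B^{2\beta+4}\,(1+B^2/k)$ |

In physical units, $B^2/k$ is comparable to thickness $\times$ wavelength$/$resolution$^2$, the number of depths of field in the specimen. When this number is bounded, recording a position and a direction for each photon is optimal up to a constant. This supports the proposal of [1] in that regime. When the number is large, every one-photon receiver needs that many times more light. By (9), blocks of $t$ photons recover at most a factor of order $t$.

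### 5.2 Volumes with Edges

Fix $r_0>0$. Let $\mathcal C$ be the class of intensities

$$f=f_1\mathbf 1_S+f_2\mathbf 1_{S^c},\qquad f_1,f_2\in\mathcal F_1,$$

where $S$ is open and every point of $\partial S$ is touched by an interior ball and an exterior ball of radius $r_0$. This is a three-dimensional counterpart of the image model in [1], with boundaries of smoothness two and with regions required only to be Lipschitz.

Linear smoothing at scale $h$ incurs a squared error of order $h$ along an edge. To avoid this, we first form an estimate $F$ of a radial average of $g$ at scale $h=1/B$. We then replace $F(x)$ by the maximum or the minimum of $F$ on the ball of radius $3h$ about $x$, whichever is closer to $F(x)$. This is one step of the Kramer–Bruckner filter [24]. Like a wedgelet fit, it places an edge of unit contrast to within $O(h^2)$. The analysis is in Appendix D.

**Theorem 3** *Fix $r_0,\varepsilon>0$. For $n\ge1$ and $k\ge n^{1/6+\varepsilon}$,*

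$$R_\infty(\mathcal C)\asymp n^{-1/3},\qquad R_1(\mathcal C)\asymp n^{-1/3}+(nk)^{-1/4}.$$

For example, if $k=n^{1/5}$, the best one-photon system has risk of order $n^{-3/10}$, while the pointer receiver achieves $n^{-1/3}$.

## 6 Conclusions and Open Problems

For passive imaging of a weak scalar source in free space, the loss due to depth of field is a consequence of measuring photons separately. It cannot be removed by optical design, feedback or reconstruction algorithms within the class of one-photon receivers. A joint measurement removes it, up to a constant factor.

The results have several limits. They concern worst-case risk, and their lower bounds use a bright background. Scattering, polarization, limited numerical aperture and controlled illumination, including confocal excitation, lie outside the model. The pointer receiver is a valid quantum measurement, but we give no optical implementation of it.

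Two mathematical questions remain. We do not claim that the dependence on $t$ in (9) is sharp; for unstructured states the gain is $\sqrt t$ over a range of block sizes [16]. Also, the lower bounds in Theorem 3 come from the Lipschitz regions. For much smoother regions, a one-photon receiver might do better by focusing adaptively on the edge, and we have not determined that rate.

## A Proof of the Information Lemma

**Proof of Lemma 1** Fix a radial $\chi\in C_c^\infty(\Omega_{1/2})$ that equals one on $\Omega_{1/4}$. Let $v$ be a scalar or Hilbert-space-valued solution of $\nabla^2v+k^2v=0$. Then

$$(\nabla^2+k^2)(\chi v)=2\operatorname{div}(v\nabla\chi)-v\nabla^2\chi .$$

Take Fourier transforms and divide by $1+|\eta|$. Since $\big||\eta|^2-k^2\big|\ge\big||\eta|-k\big|(1+|\eta|)$, we obtain

$$\int\big(1+(|\eta|-k)^2\big)\,\|\widehat{\chi v}(\eta)\|^2d\eta\lesssim\int_{\Omega_{1/2}}\|v\|^2 . \tag{10}$$

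(a) Take $v(x)=X\psi_x$, and write $\Phi(\eta,\omega)=\widehat{\chi v}(\eta)(\omega)$. By Plancherel's theorem,

$$\operatorname{Tr}\Gamma_uX=\int u(x)\langle\psi_x,X\psi_x\rangle dx=(2\pi)^{-3}\iint\overline{\hat u(\xi)}\,\Phi(\xi-k\omega,\omega)\,d\xi\,d\sigma(\omega).$$

By Cauchy–Schwarz and (10), it suffices to show that

$$\int\frac{d\sigma(\omega)}{1+(|\xi-k\omega|-k)^2}\lesssim\frac1{|\xi|}.$$

The variable $s=|\xi-k\omega|$ has density $s/(2k|\xi|)$ on its range. If $|\xi|\le3k$, this density is at most $2/|\xi|$, and the bound follows. If $|\xi|>3k$, then $s-k\ge|\xi|/3$, and the integrand is at most $9/|\xi|^2$.

(b) The Stein–Tomas theorem in $\mathbb R^3$ [25, 26] states that

$$\Big\|\int e^{i\omega\cdot x}\varphi(\omega)\,d\sigma(\omega)\Big\|_{L^4(\mathbb R^3)}\lesssim\|\varphi\|_{L^2(\sigma)}.$$

If $F$ has spectrum in $\{l\le|\eta|<l+1\}$, polar coordinates and scaling therefore give

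$$\|F\|_4\lesssim\int_l^{l+1}s^{5/4}\|\hat F(s\,\cdot)\|_{L^2(\sigma)}\,ds\lesssim(l+1)^{1/4}\|F\|_2 .$$

For scalar $v$, decompose $\chi v$ into these shells. Cauchy–Schwarz and (10) yield

$$\|v\|_{L^4(\Omega_{1/4})}^2\lesssim\sum_{l\ge0}\frac{(l+1)^{1/2}}{1+(l-k)^2}\int_{\Omega_{1/2}}|v|^2\lesssim\sqrt k\int_{\Omega_{1/2}}|v|^2 .$$

Finally, $G=\sum_m|v_m|^2$, where $v_m(x)=\langle E^{1/2}e_m,\psi_x\rangle$ and $(e_m)$ is an orthonormal basis. Each $v_m$ solves the Helmholtz equation. The triangle inequality in $L^2(\Omega_{1/4})$ completes the proof. ■

## B Proof of the Receiver Theorem

**Proof of Lemma 2** Put $H=X_q$ and $P_a=i\,a\cdot\nabla_q$. Conjugation by the coupling unitary sends $P_a$ to

$$P_a+\sum_{\nu=1}^NZ(q)^{(\nu)},\qquad Z(q)=\int_0^1e^{isH}X_ae^{-isH}ds,$$

where the superscript indicates the photon on which the operator acts. Let $m(q)=\operatorname{Tr}\Gamma_fZ(q)$, so that the target is $m(0)$.

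In the initial pointer state, $P_a^2$ has mean $n|a|^2/4$. For fixed $q$, the sum over photons is compound Poisson, with mean $nm(q)$ and variance

$$n\operatorname{Tr}\Gamma_fZ(q)^2\le n\gamma\|X_a\|_{\rm HS}^2\le n\gamma\Lambda^2|a|^2.$$

The inequality $(U+V)^2\le2U^2+2V^2$ for Hermitian operators now gives

$$\mathbb E\Big(\frac{a\cdot Y}n-m(0)\Big)^2\le\frac{2|a|^2}n\Big(\frac14+\gamma\Lambda^2\Big)+2\operatorname{Var}m(q)+2\big(\mathbb Em(q)-m(0)\big)^2, \tag{11}$$

where $q\sim\mathcal N(0,I/n)$.

*The variance.* The derivative of $Z(q)$ in a direction $e\in\mathbb R^D$ is

$$i\int_0^1\!\!\int_0^s\big[e^{is'H}X_ee^{-is'H},\ e^{isH}X_ae^{-isH}\big]\,ds'\,ds .$$

Its trace norm is at most $\|X_e\|_{\rm HS}\|X_a\|_{\rm HS}$. Hence $|\nabla m|\le\gamma\Lambda^2|a|$. The Gaussian Poincaré inequality gives $\operatorname{Var}m(q)\le\gamma^2\Lambda^4|a|^2/n$.

*The bias.* Taylor's formula in $s$ shows that

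$$\Big\|Z(q)-X_a-\frac i2[H,X_a]\Big\|_{\rm tr}\le\frac16\big\|[H,[H,X_a]]\big\|_{\rm tr}.$$

The term $[H,X_a]$ has mean zero. For a unit vector $v$,

$$\big\|[H,[H,|v\rangle\langle v|]]\big\|_{\rm tr}\le2\|H^2v\|+2\|Hv\|^2 .$$

We have $\mathbb E\|Hv\|^2\le W/n$. The three Gaussian pairings give

$$n^2\,\mathbb E\|H^2v\|^2=\Big\|\sum_jX_j^2v\Big\|^2+\sum_{j,l}\|X_jX_lv\|^2+\sum_{j,l}\langle X_lX_jv,X_jX_lv\rangle\le3W^2,$$

where Cauchy–Schwarz bounds the third term by the second. Expanding $X_a$ in its eigenvectors, we find

$$|\mathbb Em(q)-m(0)|\le\frac{2\sqrt3+2}6\cdot\frac{\gamma W}n\|X_a\|_{\rm tr}\le\frac{\gamma W}n\|X_a\|_{\rm tr}.$$

Substitution in (11) proves the lemma. ■

**Proof of Theorem 1** The transform of $u=wp$ is a linear combination of the functions $\hat w(\cdot-j)$, whose supports are disjoint. Consequently

$$\|\hat u\|_2+\|\nabla\hat u\|_2\lesssim\|p\|_2 . \tag{12}$$

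Throughout, $\xi$ stands for $k(\omega-\omega')$ in integrals over the sphere.

*The pointer receiver.* We bound the four quantities in Lemma 2 for the operators (6).

First, (3) allows $\gamma\lesssim k^{-2}$.

Second, (1) and (12) give $\|X_a\|_{\rm HS}^2\lesssim B^{-1}k^2\int|\xi||\hat u|^2\lesssim k^2|a|^2$. Thus $\Lambda\lesssim k$.

Third, $\sum_j\|X_jv\|^2$ is unchanged by a unitary change of basis in the complexification of $\mathcal P_B$. It therefore equals a constant times $B^{-1}\sum_{|j|\le B}\|T_jv\|^2$, where $T_j$ has kernel $k^2|\xi|\hat w(\xi-j)$. For fixed $\omega$, this kernel is supported on a set of measure $O(k^{-2})$. By Cauchy–Schwarz and disjointness of the supports,

$$\sum_j\|T_jv\|^2\lesssim k^{-2}\iint k^4B^2\,\mathbf 1_{\{|\xi|\le2B\}}\,|v(\omega')|^2\,d\sigma\,d\sigma\lesssim B^4\|v\|^2 .$$

Thus $W\lesssim B^3$.

Fourth, the product of $|\xi|$ with a smooth compactly supported cutoff has an integrable inverse Fourier transform. Scaling gives $\|u^\sharp\|_1\lesssim k^2B\|u\|_1$. Hence $\|X_a\|_{\rm tr}\lesssim k^2\sqrt B\,\|p\|_1$.

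Multiplying the bound of Lemma 2 by $B$ gives (8).

*The beam receiver.* A cap of chordal radius $r$ has measure $\min(1,r^2/4)$. Moving its center by $s$ changes it by a set of measure $O(rs)$. It follows that $\tau(0)=1$ and that $\tau$ has Lipschitz constant $O(1/b)$ on $[0,3k/2]$. For large $C_1$, we therefore have $\tau(|\xi|)\ge1/2$ on the spectrum of $u$.

The recorded outcomes form a Poisson process with intensity $c_1nk^2(1+|y|^2)^{-1}G_\theta(y)$, where

$$G_\theta(y)=\langle a_\theta\psi_y,\Gamma_f\,a_\theta\psi_y\rangle=\iint a_\theta(\omega)a_\theta(\omega')\hat f(\xi)e^{i\xi\cdot y}\,d\sigma\,d\sigma .$$

By (3), $G_\theta\lesssim k^{-2}$. By (1), its Fourier transform has compact support and is bounded by a multiple of $1/|\xi|$. So $G_\theta\in L^2(\mathbb R^3)$, and Plancherel's theorem applies to $\int q_\theta G_\theta$.

If $\omega$ and $\omega'$ both lie in the cap about $\theta$, then $|\theta\cdot\xi|\le b^2/(2k)$, so the factor $\zeta$ equals one. Integration in $\theta$ then cancels the factor $1/\tau$. By (2), the mean of (5) is

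$$\iint q_\theta G_\theta\,dy\,d\sigma(\theta)=\iint\hat f(\xi)\,\overline{\widehat{u^\sharp}(\xi)}\,d\sigma\,d\sigma=\int fu .$$

Its variance is

$$\frac1{c_1nk^2}\iint(1+|y|^2)\,q_\theta^2\,G_\theta\,dy\,d\sigma(\theta)\lesssim\frac1{nk^4}\iint\big(|\hat q_\theta|^2+|\nabla\hat q_\theta|^2\big)\,d\xi\,d\sigma(\theta).$$

Since $\Delta\ge1$, the last integrand is at most a constant times

$$k^4(1+|\xi|)^2\big(|\hat u|^2+|\nabla\hat u|^2\big)\,\mathbf 1_{\{|\theta\cdot\xi|\le2\Delta\}}.$$

The indicator has $\theta$-average $O(\Delta/(1+|\xi|))$. By (12), the variance is $O(\Delta B\|p\|_2^2/n)$. Since $\Delta\asymp1+B^2/k$, this proves (7). ■

## C Proof of the Minimax Theorem

**Proof of Theorem 2**

*Upper bounds.* Fix a smooth radial function $\vartheta$ that equals one for $|\xi|\le1/2$ and vanishes for $|\xi|\ge1$. Let $K_B\in\mathcal P_B$ be the convolution kernel with multiplier $\vartheta(j/B)$. Then

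$$\|K_B\|_1\lesssim1,\qquad\|K_B\|_2^2\lesssim B^3,\qquad\|K_B*g-g\|_\infty\lesssim B^{-\beta}.$$

For the pointer receiver choose $B=\min\{k,\,n^{1/(2\beta+4)}\}$. For the beam receiver choose $B=\min\{k,\,n^{1/(2\beta+4)},\,(nk)^{1/(2\beta+6)}\}$.

In either case, Theorem 1 with $p=K_B(x-\cdot)$ gives $\mathbb E|K_B*(\tilde g-g)(x)|^2\lesssim B^{-2\beta}$. The estimator $\tilde f=\mathbf 1_\Omega\,(K_B*\tilde g)/w$ therefore has risk $O(B^{-2\beta})$, as required.

*A family of alternatives.* Fix a smooth $f_0\ge0$, supported in $\Omega$, that equals a constant $c_0>0$ on $\Omega_{1/2}$ and satisfies $2f_0\in\mathcal F_\beta$. Fix a nonzero real $\varphi_0\in C_c^\infty(\Omega)$ with integral zero.

For $h\le1/8$, choose $M\asymp h^{-3}$ functions $u_j=\varphi_0((\cdot-x_j)/h)$ with disjoint supports in $\Omega_{1/4}$. Put

$$f_z=f_0+\delta\sum_{j=1}^Mz_ju_j,\qquad z\in[-1,1]^M,\qquad\delta=ch^\beta .$$

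For small $c$, we have $f_z\in\mathcal F_\beta$ and $f_0/2\le f_z\le2f_0$. The law of $N$ does not depend on $z$, and we condition on $N$.

The outcome law of any receiver is then a polynomial in $z$, and its density with respect to the law at $z=0$ lies between $2^{-N}$ and $2^N$. In particular, its scores exist and are bounded. Let $I_j$ be the Fisher information for $z_j$.

Give the coordinates of $z$ independent priors with density $\cos^2(\pi z_j/2)$. The van Trees inequality [27] states that any estimate of $z_j$ has Bayes mean squared error at least $(\pi^2+\mathbb EI_j)^{-1}$. Project $\tilde f-f_0$ on the orthogonal functions $u_j$, and apply Jensen's inequality in $j$ and $N$. This gives

$$\sup_z\mathbb E\|\tilde f-f_z\|_2^2\gtrsim\frac{\delta^2}{1+M^{-1}\sum_j\mathbb EI_j}. \tag{13}$$

Below, $\rho$ is the one-photon state at $z$, and $\partial_j=\partial/\partial z_j$.

*Joint receivers.* We have $\int|\hat u_j|^2/|\xi|\lesssim h^4$, and $f_z\ge c_0/2$ on $\Omega_{1/2}$. Lemma 1(a) gives

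$$(\operatorname{Tr}(\partial_j\rho)X)^2\lesssim\delta^2h^4\operatorname{Tr}\rho X^2 . \tag{14}$$

We pass to $N$ photons by a form of Helstrom's argument [6]. Let $s_j$ be the score of the measurement $E$, and put $Z=\int s_j\,dE$. Then $\operatorname{Tr}\rho^{\otimes N}Z=0$. Also $Z^2\le\int s_j^2dE$, so $\operatorname{Tr}\rho^{\otimes N}Z^2\le I_j$.

Let $Z_\nu$ be the one-photon operator obtained by averaging $Z$ against $\rho$ in every factor except the $\nu$th. Regard it as acting on the $\nu$th factor, and use the inner product $(U,V)=\operatorname{Re}\operatorname{Tr}\rho^{\otimes N}UV$. The $Z_\nu$ are orthogonal, and $(Z_\nu,Z)=(Z_\nu,Z_\nu)$. Bessel's inequality gives $\sum_\nu\operatorname{Tr}\rho Z_\nu^2\le I_j$. By (14),

$$I_j=\sum_\nu\operatorname{Tr}(\partial_j\rho)Z_\nu\lesssim\delta h^2\sqrt{NI_j}.$$

Thus $\mathbb EI_j\lesssim nh^{2\beta+4}$. Taking $h=n^{-1/(2\beta+4)}/8$ in (13) shows that $R_\infty\gtrsim n^{-\beta/(\beta+2)}$.

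*Receivers with blocks of at most $t$ photons.* Let $E'\ge0$ be any bounded one-photon operator, and put $G(x)=\langle\psi_x,E'\psi_x\rangle$. Disjointness of the supports and Lemma 1(b) give

$$\sum_j(\operatorname{Tr}(\partial_j\rho)E')^2\lesssim\delta^2h^3\int_{\Omega_{1/4}}G^2\lesssim\delta^2h^3k\,(\operatorname{Tr}\rho E')^2 . \tag{15}$$

Condition on the past, and consider a block of $t'\le t$ photons. An event for this block has probability $P=\operatorname{Tr}\rho^{\otimes t'}E$ for some $E\ge0$. Its reduced operators $E_\nu$, defined as above, are positive and satisfy

$$\operatorname{Tr}\rho E_\nu=P,\qquad\partial_jP=\sum_{\nu=1}^{t'}\operatorname{Tr}(\partial_j\rho)E_\nu .$$

By (15), $|\nabla_zP|\lesssim t'\delta(h^3k)^{1/2}P$. Since this holds for every event, the conditional score vector of the block has squared length $O(t'^2\delta^2h^3k)$ almost surely.

The scores of successive blocks are martingale differences, and the squared block sizes sum to at most $tN$. Hence $\sum_jI_j\lesssim tN\delta^2h^3k$, and

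$$M^{-1}\sum_j\mathbb EI_j\lesssim ntk\,h^{2\beta+6}.$$

Taking $h=(ntk)^{-1/(2\beta+6)}/8$ in (13) proves (9).

*The diffraction term.* Let $u=ck^{-\beta}\chi(x)\sin(4kx_1)$, with $\chi$ as in Appendix A. For small $c$, we have $f_0\pm u\in\mathcal F_\beta$. Moreover $\int u=0$ and $\|u\|_2^2\asymp c^2k^{-2\beta}$.

On $\{|\xi|\le2k\}$, every derivative of $\hat u$ is smaller than any power of $1/k$. The same is therefore true of every derivative of the kernel of $\Gamma_u$. The trace norm of an integral operator on the sphere is bounded by a fixed $C^m$ norm of its kernel, so $\|\Gamma_u\|_{\rm tr}\lesssim ck^{-A}$.

Telescoping the tensor products shows that, for any receiver, the outcome laws under $f_0\pm u$ differ in total variation by at most $n\|\Gamma_u\|_{\rm tr}$. This is at most $1/2$ when $n\le k^A$ and $c$ is small. The two-point testing bound gives $R_\infty\gtrsim k^{-2\beta}$.

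Since $R_1\ge R_\infty$, all the lower bounds follow. ■

## D Proof of the Edge Theorem

**Proof of Theorem 3** The lower bounds follow from Theorem 2, because $\mathcal F_1\subset\mathcal C$.

For the upper bounds, take $B=n^{1/6}$ for joint receivers and $B=\min\{n^{1/6},(nk)^{1/8}\}$ for one-photon receivers. Put $h=1/B$. We must achieve risk $O(h^2)$. We may assume that $h$ is small compared with $\min(1,r_0)$, since otherwise the zero estimator suffices.

*Estimating a local average.* Let $\varphi$ be a smooth radial probability density that is positive exactly on the open unit ball, and put $\varphi_h=h^{-3}\varphi(\cdot/h)$. On $\mathbb T$, write $\varphi_h=\sum_{l\ge0}p_l$, where

$$p_0=\varphi_h*K_B,\qquad p_l=\varphi_h*(K_{2^lB}-K_{2^{l-1}B})\quad(l\ge1).$$

Since $\varphi$ is smooth, for every $m$ and every multi-index $|\mu|\le2$,

$$\|\partial^\mu p_l\|_1\le C_m2^{-ml}B^{|\mu|},\qquad\|\partial^\mu p_l\|_2\le C_m2^{-ml}B^{|\mu|+3/2}. \tag{16}$$

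Let $L$ be the largest integer with $2^LB\le k$. For $0\le l\le L$, send each photon with probability $2^{-l-1}$ to a receiver of the chosen type with bandwidth $2^lB$. That receiver has exposure $2^{-l-1}n$. Call its output $\tilde g_l$, and set

$$F=\sum_{l\le L}p_l*\tilde g_l .$$

The bounds of Theorem 1 grow only by a fixed power of $2^l$, which (16) absorbs. The omitted terms $l>L$ are $O(2^{-mL})$ after scaling derivatives by $h^{|\mu|}$. This is $O(h)$ for large $m$, because $2^L\ge n^\varepsilon/2$. Minkowski's inequality therefore gives

$$h^{2|\mu|}\,\mathbb E\,|\partial^\mu(F-\varphi_h*g)(y)|^2\lesssim h^2\qquad(|\mu|\le2),$$

uniformly in $y$. By the Sobolev embedding $H^2\subset L^\infty$ on a three-dimensional ball, the quantity

$$\eta(x)=h+\sup_{|y-x|\le3h}|F-\varphi_h*g|(y)$$

satisfies $\mathbb E\eta(x)^2\lesssim h^2$.

*Sharpening the edge.* Let $g^*$ be the result of applying the filter of Section 5.2 to $F$. Fix $x\in\Omega\setminus\partial S$, and put $d=\operatorname{dist}(x,\partial S)$ and $\eta=\eta(x)$.

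One of the values $wf_1(x)$ and $wf_2(x)$ is $g(x)$. Write the other as $g(x)+J$, so that $|J|\lesssim1$. Let $\kappa$ be the convolution of $\varphi_h$ with the indicator of the region that does not contain $x$. Since $wf_1$ and $wf_2$ are Lipschitz,

$$F(y)=g(x)+J\kappa(y)+O(\eta)\qquad(|y-x|\le3h), \tag{17}$$

where $0\le\kappa\le1$.

Suppose first that $d\ge h$. Then $\kappa(x)=0$. By (17), one of the two extremes of $F$ lies within $O(\eta)$ of $F(x)$. Hence $g^*(x)=g(x)+O(\eta)$.

Suppose next that $d<h$. Each region contains a ball of radius $h$ touching the boundary point nearest to $x$, with center within $2h$ of $x$. Thus $\kappa$ takes both values $0$ and $1$ in the window, and the extremes of $F$ are $g(x)+O(\eta)$ and $g(x)+J+O(\eta)$.

Within distance $h$ of $x$, the boundary lies within $O(h^2)$ of its tangent plane. Radial symmetry and positivity of $\varphi$ then give

$$\kappa(x)\le\tfrac12-c\,d/h+Ch .$$

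If the filter selects the second extreme, then (17) implies $|J|(\frac12-\kappa(x))\lesssim\eta$. Since $\eta\ge h$, it follows that $|J|\lesssim\eta h/d$.

In all cases, $|g^*(x)-g(x)|\lesssim\eta+\min(1,\eta h/d)$, and so

$$\mathbb E|g^*(x)-g(x)|^2\lesssim h^2+\min(1,h^4/d^2).$$

By the ball condition, the points of $\Omega$ within distance $s$ of $\partial S$ have volume $O(s)$. Integrating the last bound over $\Omega$ therefore gives $O(h^2)$. The estimator $\tilde f=\mathbf 1_\Omega\,g^*/w$ has the required risk. ■
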